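# Minimax and adaptive estimation of Fisher information on an interval using model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the Fisher information $I_f$ of a density on $[0,1]$ without boundary conditions. When $\log f$ lies in a ball of smoothness $r>1$ in $L^q$, $2\le q\le\infty$, the minimax root mean squared error is shown to be of order $n^{-s/(2s+1)}+n^{-4(r-1)/(4r+1)}$, where $s=r-1/q$. The first term comes from the endpoints and excludes the rate $n^{-1/2}$ for every $r$. We then construct one post model selection estimator with three properties. It is consistent for every absolutely continuous density with finite $I_f$. It is asymptotically normal and efficient in each of finitely many nested smooth exponential families. For all $r$ up to a prescribed bound it attains the above rate up to logarithmic factors, which are proved to be the price of adaptation. When the endpoint term dominates, an undersmoothed estimator is shown to be asymptotically normal outside the parametric models.

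**Keywords** Fisher information · Post model selection estimation · Minimax rate · Boundary effect · Adaptive estimation · U-statistics

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with an absolutely continuous density $f$ on $[0,1]$. We want to estimate

$$I_f=\int_0^1\frac{[f'(x)]^2}{f(x)}\,dx, \tag{1}$$

where the integrand is zero on $\{f=0\}$. We write $\rho=f'/f$.

Mielniczuk and Wojtyś (2009), henceforth MW, select an exponential family by the Schwarz rule and estimate $I_f$ within it. If $f$ belongs to one of the families, their estimator is asymptotically normal at rate $n^{-1/2}$ (MW, Theorem 4). Under misspecification they obtain consistency, without a rate, provided the expansion of $\log f$ converges fast enough (MW, Theorem 5 and Corollary 1). For the Legendre system this requires an approximation order larger than 3.

Kernel estimators of $I_f$ go back to Bhattacharya (1967), and Cao et al. (2020) give non-asymptotic bounds for them. Stone (1975) and Bickel (1982) estimate the score consistently on the line. Donoho (1988) showed that without further assumptions only lower confidence bounds for $I_f$ exist.

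The sharpest rates are due to Bickel and Ritov (1988) for $\int(f')^2$, and to Birgé and Massart (1995) and Laurent (1997) for general integral functionals of $f$ and its derivatives. For functionals of $(f,f')$ and smoothness $r$, the optimal rate is $n^{-1/2}+n^{-4(r-1)/(4r+1)}$, so it is parametric for $r\ge 9/4$. Efromovich and Low (1996) showed that adaptation has a cost below this threshold; see also Laurent (2005). These rates concern densities on the line or periodic densities, for which integration by parts leaves no boundary term. Cheng (1997) constructed boundary-corrected estimators of integrated products of density derivatives. We know of no earlier determination of the minimax rate for (1) without boundary conditions.

The densities of MW need not be periodic, and this changes the problem. Let $f_0$ be a smooth positive density with $\rho_0=f_0'/f_0$, and let $f=f_0+u$ be positive. Expanding the square $(f'-\rho_0f)^2$ and integrating by parts gives

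$$I_f-I_{f_0}=2[\rho_0u]_0^1-\int(2\rho_0'+\rho_0^2)u+\int\frac{(u'-\rho_0u)^2}{f}. \tag{2}$$

The first term evaluates $u$ at two points, so it cannot be estimated at the parametric rate. We show that it adds exactly one term to the minimax rate, proportional to the slopes of $\log f$ at the endpoints (Theorem 1).

Our main result, Theorem 2, strengthens the theorems of MW in three directions. After a correction step, the post model selection estimator is consistent whenever $I_f<\infty$. It is efficient in the parametric models, if their basis is smooth. It also has the optimal adaptive rate for log-densities of any smoothness $r>1$ up to a prescribed bound.

Section 2 defines the classes and the estimators. Section 3 contains the results and their proofs. All results are asymptotic, and we have not tuned the constants for small samples.

## 2 Preliminaries

Throughout, $\ell=\log n$, and $\mathcal R(T,f)=\{\mathbb E_f(T-I_f)^2\}^{1/2}$ is the risk of an estimator $T$.

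### 2.1 Exponential families and smoothness classes

Fix $K$ and an orthonormal system $1,b_1,\dots,b_K$ in $L^2[0,1]$ of bounded differentiable functions. The family $\mathcal M_k$ consists of the densities $f_\theta\propto\exp(\sum_{j\le k}\theta_jb_j)$, and $\mathcal M_0$ contains only the uniform density. Let $\tilde S$ be the smallest $k\in\{0,\dots,K\}$ maximizing the maximal log-likelihood in $\mathcal M_k$ minus $k\ell/2$.

Suppose that $f=f_\theta\in\mathcal M_k$ with $k$ minimal, and put $b=(b_1,\dots,b_k)^T$. By Theorem 1 and formula (10) of MW, $P(\tilde S=k)\to1$, and the maximum likelihood estimator satisfies

$$\sqrt n(\hat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{-1}),\qquad \Sigma=\operatorname{Cov}_\theta b(X). \tag{3}$$

Let $\check I$ be the Fisher information of the density fitted in $\mathcal M_{\tilde S}$, with $\check I=0$ if the fit does not exist. The estimator of MW instead averages the squared fitted score over the sample.

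For $r=m+\alpha$, with an integer $m\ge0$ and $0<\alpha\le1$, put

$$\|u\|_{r,q}=\sum_{j=0}^m\|u^{(j)}\|_q+\sup_{0<y<1}y^{-\alpha}\|u^{(m)}(\cdot+y)-u^{(m)}\|_{L^q[0,1-y]}.$$

This is the Nikol'skii norm. For $q=\infty$ it is the Hölder norm, and for integer $r$ and $q\ge 2$ it is equivalent to the norm of the Sobolev space $W_q^r$. For $r>1$, $2\le q\le\infty$ and $L>0$ define

$$\mathcal F=\mathcal F(r,q,L)=\{f\text{ a density on }[0,1]:\ \|\log f\|_{r,q}\le L\},\qquad s=r-1/q.$$

For these $r,q$ the norm is submultiplicative up to a constant (see Runst and Sickel 1996, Sect. 4.6). Hence $\|f\|_\infty$, $\|1/f\|_\infty$, $\|f'\|_{r-1,q}$ and $\|\rho\|_{r-1,q}$ are bounded on $\mathcal F$. Also, $\|\log(1+u)\|_{r,q}\le C\|u\|_{r,q}$ when $\|u\|_{r,q}$ is small.

Our rates are expressed through

$$\psi_n(t)=\Big(\frac tn\Big)^{\frac s{2s+1}}+\Big(\frac{\sqrt t}n\Big)^{\frac{4(r-1)}{4r+1}},\qquad \gamma=\min\Big\{\frac s{2s+1},\frac{4(r-1)}{4r+1}\Big\}.$$

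### 2.2 Estimators of Fisher information with fixed resolution

Fix a degree $p\ge 2$, a mesh $h=1/M$ and a boundary window $w$. Let $x_j=jh$, let $J_j$ be the cell between $x_{j-1}$ and $x_j$, and let $J_\partial=J_1\cup J_M$. Let $V$ be the space of functions which are polynomials of degree at most $p$ on each cell. Write $P$ for the orthogonal projection onto $V$ and $P(x,y)$ for its kernel. For $v\in V$, the derivative $v'$ is taken cell by cell, and $[v]_j=v(x_j+)-v(x_j-)$.

Let $\phi$ be the polynomial of degree $p$ with $\int_0^1\phi\,\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $p$, extended by zero outside $[0,1]$. Its Legendre expansion gives $\int\phi^2=(p+1)^2$. The value $f(x_j)$ is estimated by the sample mean of $\phi_j$, where

$$\phi_0(y)=\frac1w\phi\Big(\frac yw\Big),\qquad \phi_M(y)=\phi_0(1-y),\qquad \phi_j(y)=P(x_j+,y)\quad(0<j<M).$$

Integrating by parts in $Pf'$ and inserting these estimates leads to the kernel

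$$D(x,y)=P(x,x_j-)\phi_j(y)-P(x,x_{j-1}+)\phi_{j-1}(y)-\partial_yP(x,y),\qquad x\in J_j.$$

This is the discrete derivative of discontinuous Galerkin methods (Cockburn and Shu 1998), with a separate window at the endpoints. Put

$$\hat f(x)=\frac1n\sum_iP(x,X_i),\qquad \tilde f=\max(\hat f,1/\ell),\qquad \hat d(x)=\frac1n\sum_iD(x,X_i),\qquad \hat\rho=P(\hat d/\tilde f).$$

Deleting the diagonal as in Hall and Marron (1987), we define

$$\hat I(h,w)=\int_0^1\frac{Q(x)}{\tilde f(x)}\,dx,\qquad Q(x)=\frac1{n(n-1)}\sum_{i\ne i'}D(x,X_i)D(x,X_{i'}). \tag{4}$$

### 2.3 Selection rule

Fix an integer $\bar r\ge2$ and take $p=2\bar r+2$. Let $\mathcal G$ be the set of numbers $\delta=2^{-i}\ell^{-4}$, $i\ge0$, which are at least $n^{-\bar r/(2\bar r+1)}$. It is nonempty for large $n$. For $\delta\in\mathcal G$ put

$$h=\big\lceil(n\delta/\sqrt\ell)^{2/5}\big\rceil^{-1},\qquad w=\max\Big\{\frac\ell{n\delta^2},\,h^{5/4}\Big\},\qquad z=\sqrt{\frac\ell{nw}}. \tag{5}$$

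Let $\mathcal C_\delta$ be the closed interval with centre $\hat I(h,w)$ and half-length

$$\Delta_\delta=\kappa(\delta+\hat Bz),\qquad \hat B=\sum_{a\in\{0,1\}}|\hat\rho(a)|\,\tilde f(a)^{1/2}.$$

Here $\kappa$ is a sufficiently large constant depending only on $\bar r$.

Let $\hat\delta$ be the smallest $\delta\in\mathcal G$ for which $\bigcap_{\delta'\ge\delta}\mathcal C_{\delta'}$ is nonempty. This is the method of Lepski (1990) in the form given by Goldenshluger and Nemirovski (1997). Our estimator is

$$\hat I^*=\text{the point of }\bigcap_{\delta\ge\hat\delta}\mathcal C_\delta\text{ nearest to }\check I,\text{ truncated to }[0,\ell]. \tag{6}$$

Thus the parametric estimate is kept unless the data contradict it. The procedure does not use $r$, $q$ or $L$.

## 3 Main results

**Theorem 1** *Let $r>1$, $2\le q\le\infty$ and $L>0$.*

*(a) As $n\to\infty$,*

$$\inf_T\sup_{f\in\mathcal F}\mathcal R(T,f)\asymp n^{-\frac s{2s+1}}+n^{-\frac{4(r-1)}{4r+1}}.$$

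*(b) Let $r>3/2$ and $\mathcal F_\beta=\{f\in\mathcal F:|\rho(0)|+|\rho(1)|\le\beta\}$. Uniformly in $0\le\beta\le1$,*

$$\inf_T\sup_{f\in\mathcal F_\beta}\mathcal R(T,f)\asymp n^{-\frac12}+\beta n^{-\frac s{2s+1}}+n^{-\frac{4(r-1)}{4r+1}}.$$

*Both rates are attained by $\hat I(h,w)$ truncated to $[0,\ell]$, with $p\ge2r$, $h=\lceil n^{2/(4r+1)}\rceil^{-1}$ and $w=n^{-1/(2s+1)}$.*

**Remark 1** The endpoint term dominates in (a) when $r>(7+\sqrt{41})/8\approx1.68$ for $q=2$, and when $r>(5+\sqrt{89})/8\approx1.80$ for $q=\infty$. For example, the rate for $W_2^3$ is $n^{-5/12}$, whereas it is $n^{-1/2}$ in the periodic case. Taking $\beta=0$ in (b) gives the classical rate without periodicity.

**Theorem 2** *The estimator $\hat I^*$ has the following properties.*

*(a) For every absolutely continuous density $f$ on $[0,1]$ with $I_f<\infty$, we have $\hat I^*\xrightarrow{P}I_f$.*

*(b) Suppose that $b_1,\dots,b_K\in C^{\bar r+1}[0,1]$ and $f=f_\theta\in\mathcal M_k$, with $k\le K$ minimal. Then $P(\hat I^*=\check I)\to1$ and*

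$$\sqrt n(\hat I^*-I_f)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_*^2),\qquad \sigma_*^2=(\nabla_\theta I_{f_\theta})^T\Sigma^{-1}\nabla_\theta I_{f_\theta},$$

*with $\sigma_*^2=0$ if $k=0$. This is the Cramér–Rao bound in $\mathcal M_k$. The variance in Theorem 4 of MW exceeds it by $\min_c\operatorname{Var}(\rho(X)^2-c^Tb(X))$.*

*(c) For every $1<r\le\bar r$, $2\le q\le\infty$ and $L>0$,*

$$\sup_{f\in\mathcal F(r,q,L)}\mathcal R(\hat I^*,f)=O\bigg(\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}+\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{4(r-1)}{4r+1}}\bigg).$$

**Remark 2** Part (a) covers all densities in Theorem 5 of MW. It also covers the Beta densities of their simulations, which vanish at the endpoints. For the Legendre system $\rho^2$ has degree $2k-2$, so the variance in (b) is strictly smaller than theirs exactly when $k\ge3$.

The next theorem shows that the obstruction is local and that the logarithms in (c) are needed.

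**Theorem 3** *Let $r>1$ and $2\le q\le\infty$. Let $f_0\in C^\infty[0,1]$ be a positive density with $\|\log f_0\|_{r,q}<L$ and $|f_0'(0)|+|f_0'(1)|>0$. Let $N$ be the intersection of $\mathcal F$ with any sup-norm neighbourhood of $f_0$. Every sequence of estimators $T_n$ satisfies*

$$\liminf_n\ \psi_n(1)^{-1}\sup_{f\in N}\mathcal R(T_n,f)>0.$$

*If $\mathcal R(T_n,f_0)=O(n^{-\gamma'})$ for some $\gamma'>\gamma$, the same holds with $\psi_n(\ell)$ in place of $\psi_n(1)$.*

In particular, an estimator which converges polynomially faster on some smoother class containing $f_0$ cannot improve on the rate in Theorem 2(c).

Our last theorem gives asymptotic normality outside the parametric models.

**Theorem 4** *Let $f\in\mathcal F(r,q,L)$ with $s/(2s+1)<4(r-1)/(4r+1)$, which implies $r>3/2$. Suppose that $|f'(0)|+|f'(1)|>0$. Take $p\ge2r$, $h=\lceil n^{2/(4r+1)}\rceil^{-1}$ and $w=n^{-1/(2s+1)}/\ell$. Then*

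$$\sqrt{nw}\,(\hat I(h,w)-I_f)\xrightarrow{\mathcal D}\mathcal N\bigg(0,\ 4(p+1)^2\Big\{\frac{f'(0)^2}{f(0)}+\frac{f'(1)^2}{f(1)}\Big\}\bigg).$$

*The variance is consistently estimated by $4(p+1)^2\sum_{a\in\{0,1\}}\hat\rho(a)^2\tilde f(a)$.*

The upper bounds rest on four lemmas, which are proved at the end of the section. We always assume that, for some fixed $c_0>0$,

$$n^{-2/5}\le h\le n^{-c_0},\qquad h^{3/2}\le w\le n^{-c_0},\qquad 1\le t\le3\ell. \tag{7}$$

The choices in (5) satisfy (7) for large $n$. Constants $C_p$ depend only on $p$. The constants $C$, those in $\lesssim$ and $O(\cdot)$, and the meaning of "large $n$" may also depend on $r,q,L,c_0$. When $f$ is not assumed to lie in $\mathcal F$, they may depend on $\|f'\|_2$ instead.

Write $\nu_nu=n^{-1}\sum_iu(X_i)-\mathbb Eu(X)$, and put

$$d=\mathbb E\hat d,\qquad \xi=\hat d-d,\qquad W=Q-d^2-2d\xi,\qquad g=\max(f,1/\ell),$$

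$$e_j=\int\phi_jf-f(x_j),\qquad Z_0=\nu_n\phi_0,\qquad Z_1=\nu_n\phi_M,\qquad U=\int_{[0,1]\setminus J_\partial}\frac Wg.$$

The definition of $D$ and integration by parts give

$$d(x)=Pf'(x)+P(x,x_j-)e_j-P(x,x_{j-1}+)e_{j-1},\qquad x\in J_j. \tag{8}$$

For $v\in V$ they also give

$$\int v\xi=v(1)Z_1-v(0)Z_0+\nu_n\chi_v,\qquad \chi_v=-v'-\sum_{0<j<M}[v]_j\phi_j\in V. \tag{9}$$

We use repeatedly the inverse inequalities, valid on each cell and hence globally:

$$\|v\|_\infty\le C_ph^{-1/2}\|v\|_2,\qquad \|v'\|_2\le C_ph^{-1}\|v\|_2\qquad(v\in V).$$

They imply $\|\chi_v\|_2\le C_ph^{-1}\|v\|_2$.

**Lemma 1** *Let $f\in\mathcal F$ and $1<r\le p/2$. Put $\Lambda=1$ if $r>3/2$, and $\Lambda=\ell h^{r-3/2}$ otherwise.*

*(a) $\|f-Pf\|_\infty\lesssim h^{r-1/2}$, $\ \sum_{0<j<M}e_j^2\lesssim h^{2r-1}$, and $|e_0|+|e_M|\lesssim w^s$.*

*(b) For $u=\rho$ and for $u=f'$,*

$$\|u-Pu\|_2\lesssim h^{r-1},\quad \sum_{0<j<M}[Pu]_j^2\lesssim h^{2r-3},\quad \|(Pu)'\|_2\lesssim1+h^{r-2},\quad \|Pu\|_\infty\lesssim\Lambda.$$

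*If $r>3/2$, then also $\|u-Pu\|_\infty\lesssim h^{r-3/2}$.*

*(c) $\|d-f'\|_2^2\lesssim h^{2r-2}+w^{2s}/h$, and*

$$\int d^2/f-I_f=2P\rho(1)e_M-2P\rho(0)e_0+O(h^{2r-2}+w^{2s}/h).$$

**Lemma 2** *Let $f$ be absolutely continuous with $f'\in L^2$, and let $\chi\in V$ be nonrandom. For large $n$, with probability at least $1-Ce^{-t}$,*

$$\|\hat f-Pf\|_\infty\lesssim\sqrt{\ell/(nh)},\qquad |\nu_n\chi|\lesssim\sqrt{t/n}\,\|\chi\|_2, \tag{10}$$

$$\int_{J_\partial}(\xi^2+|W|)\lesssim\frac t{nh^2}+\frac t{nwh},\qquad \int_0^1(\xi^2+|W|)\lesssim\frac\ell{nh^3}+\frac t{nwh}, \tag{11}$$

$$|Z_a|\le C_p\sqrt{\frac{g(a)t}{nw}}\quad(a=0,1),\qquad |U|\le\frac{C_p\sqrt t}{nh^{5/2}}. \tag{12}$$

**Lemma 3** *Let $f\in\mathcal F$ and $1<r\le p/2$. Put*

$$\varepsilon=w^s+\sqrt{\frac t{nw}},\qquad \zeta^2=h^{2r-2}+\frac1{nh^{5/2}}+\frac{\varepsilon^2}h,$$

*and suppose that $\zeta\le1/\ell$. For large $n$, with probability at least $1-Ce^{-t}$, the bounds (12) hold with $g=f$, and*

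$$\hat I(h,w)-I_f=2P\rho(1)(Z_1+e_M)-2P\rho(0)(Z_0+e_0)+U+O\big(\sqrt{t/n}+\zeta^2\big), \tag{13}$$

$$\|\tilde f-f\|_\infty\lesssim h^{1/2}\zeta,\qquad |\hat\rho(a)-P\rho(a)|\lesssim h^{-1/2}\zeta\quad(a=0,1). \tag{14}$$

**Lemma 4** *Let $1<r\le\bar r+1$. There is a constant $A\ge1$ such that, for large $n$, every $f\in\mathcal F$ and every $\delta\in\mathcal G$ with $\delta\ge A\psi_n(\ell)$, the following holds with probability at least $1-Cn^{-3}$:*

$$|\hat I(h,w)-I_f|\le\Delta_\delta/2,\qquad \Delta_\delta\lesssim\delta.$$

*Proof of the upper bounds in Theorem 1* Since $s\ge r-1/2$, we have $1/(2s+1)<3/(4r+1)$, so (7) holds. Moreover,

$$\frac s{2s+1}\ge\frac{2r-1}{4r}>\frac{2r-1}{4r+1}.$$

Hence, for some $c>0$,

$$\varepsilon\lesssim\sqrt t\,n^{-s/(2s+1)}\lesssim\sqrt t\,n^{-c}h^{r-1/2}. \tag{15}$$

As $1/(nh^{5/2})\asymp h^{2r-2}$, this gives $\zeta^2\lesssim th^{2r-2}$ and $\ell h^{r-3/2}\varepsilon\lesssim\sqrt t\,h^{2r-2}$.

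By Lemma 1(b), $|P\rho(0)|+|P\rho(1)|\lesssim\Lambda$ on $\mathcal F$. When $r>3/2$, the same sum is $\lesssim\beta+h^{r-3/2}$ on $\mathcal F_\beta$. So (12) and (13) bound the error by $Ct$ times the asserted rate, with probability at least $1-Ce^{-t}$, for every $1\le t\le3\ell$.

For large $n$ we have $I_f\le\ell$, so truncation does not increase the error and bounds it by $\ell$. Integrating the tail bound proves the claim, the remaining event contributing $O(\ell^2n^{-3})$ to the squared risk. □

*Proof of Theorem 2* We begin with (c). For large $n$, let $\delta^*$ be the smallest element of $\mathcal G$ which is at least $A\psi_n(\ell)$. Since $n^{-\bar r/(2\bar r+1)}\le\psi_n(\ell)=o(\ell^{-4})$, it exists and satisfies $\delta^*\le2A\psi_n(\ell)$.

Apply Lemma 4 to all $\delta\ge\delta^*$. With probability $1-O(\ell n^{-3})$, all the corresponding intervals contain $I_f$. Then $\hat\delta\le\delta^*$, so the point selected in (6) belongs to $\mathcal C_{\delta^*}$, and

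$$|\hat I^*-I_f|\le2\Delta_{\delta^*}\lesssim\psi_n(\ell).$$

On the complementary event the error is at most $\ell$. This proves (c).

For (b), note that $f\in\mathcal F(\bar r+1,\infty,L)$ for some $L$. For this class $\psi_n(\ell)=o(n^{-\bar r/(2\bar r+1)})$, so Lemma 4 applies to all of $\mathcal G$. By (3) and the delta method, $\sqrt n(\check I-I_f)\to\mathcal N(0,\sigma_*^2)$ in distribution. Since $\Delta_\delta\ge\kappa n^{-\bar r/(2\bar r+1)}$, all the intervals contain $\check I$ with probability tending to one. Hence $P(\hat I^*=\check I)\to1$.

To compare the variances for $k\ge 1$, put $c_1=2\mathbb E[\rho(X)b'(X)]$ and $c_2=\operatorname{Cov}(b(X),\rho(X)^2)$. Then $\nabla_\theta I_{f_\theta}=c_1+c_2$. The variance (22) of MW is

$$c_1^T\Sigma^{-1}c_1+2c_1^T\Sigma^{-1}c_2+\operatorname{Var}\rho(X)^2.$$

It exceeds $\sigma_*^2$ by $\operatorname{Var}\rho(X)^2-c_2^T\Sigma^{-1}c_2$, which is the stated minimum.

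We turn to (a). Take $\delta=\ell^{-4}$ and $t=\ell$. The point selected in (6) always lies in $\mathcal C_\delta$. It therefore suffices to show that $\hat I(h,w)\to I_f$ and $\Delta_\delta\to0$ in probability. For large $n$ we have

$$w=h^{5/4},\qquad \frac1{nh^{5/2}}\asymp\ell^{-9/2},\qquad nwh\ge n^{1/10}.$$

Let $u=f'/\sqrt f$ on $\{f>0\}$ and $u=0$ elsewhere. Then $u\in L^2$ and $f'=\sqrt f\,u$ a.e. Thus $f'\in L^2$ and $|f(x)-f(y)|\lesssim|x-y|^{1/2}$.

In (8), express $e_j=\int\phi_j(y)(f(y)-f(x_j))\,dy$ in terms of $f'$. Since $w\le h$, this shows that $d=Sf'$, where $S$ is an integral operator with $S1=1$ and kernel bounded by $C_ph^{-1}\mathbf 1\{|x-y|\le2h\}$. These operators are uniformly bounded on $L^2$ and converge to the identity on continuous functions. Therefore $Su\to u$ in $L^2$.

The Hölder bound for $f$ gives $\|d-\sqrt f\,Su\|_2\lesssim h^{1/4}\|u\|_2$. Since $g\ge1/\ell$, dominated convergence yields

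$$d/\sqrt g=\sqrt{f/g}\;Su+O_{L^2}(\ell^{1/2}h^{1/4})\longrightarrow u\quad\text{in }L^2.$$

So $\int d^2/g\to I_f$, and also $\|d\|_2\lesssim1$. Now write

$$\hat I(h,w)-\int\frac{d^2}g=2\int\frac{d\xi}g+\int\frac Wg+\int Q\Big(\frac1{\tilde f}-\frac1g\Big),$$

and apply Lemma 2 to the three terms.

- For the first, use (9) with $v=P(d/g)$, for which $\|v\|_2\lesssim\ell$. The term is $O\big(\ell^{3/2}\{(nh^2)^{-1/2}+(nwh)^{-1/2}\}\big)=o(1)$.
- The second is at most $|U|+\ell\int_{J_\partial}|W|=o(1)$ in absolute value.
- For the third, $\|\tilde f-g\|_\infty\le\|\hat f-f\|_\infty\lesssim h^{1/2}$ and $\int|Q|\lesssim1+\ell/(nh^3)$. The term is $O\big(\ell^2h^{1/2}+\ell^3/(nh^{5/2})\big)=o(1)$.

Finally, $\hat B\lesssim\ell h^{-1/2}\|\hat d\|_{L^2(J_\partial)}\lesssim\ell h^{-1/2}$. Thus $\hat Bz\lesssim\ell^{3/2}(nwh)^{-1/2}\to0$, and $\Delta_\delta\to0$. □

*Proof of Theorem 3 and of the lower bounds in Theorem 1* Suppose that a prior is supported by densities with $I_f-I_{f_0}\ge\lambda$. Suppose also that the likelihood ratio $Y$ of the resulting mixture with respect to $f_0^{\otimes n}$ satisfies $\mathbb E_{f_0}Y^2\le e^t$. The triangle and Cauchy–Schwarz inequalities give, for every estimator $T$,

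$$\lambda\le\sup_f\mathcal R(T,f)+e^{t/2}\,\mathcal R(T,f_0), \tag{16}$$

where the supremum is over the support of the prior. This is a form of the constrained risk inequality of Brown and Low (1996). We construct two priors for $1\le t\le\ell$. Below, $c>0$ is a small constant.

*Endpoint prior.* By symmetry assume $\rho_0(0)\ne0$. Take $\varphi\in C^\infty[0,\infty)$ vanishing on $[1,\infty)$, with $\varphi(0)=1$, $\varphi'(0)=0$ and $\int\varphi=0$. Put

$$w=(t/n)^{1/(2s+1)},\qquad u(x)=-c\,\operatorname{sign}(\rho_0(0))\,w^s\varphi(x/w).$$

Scaling gives $\|u\|_{r,q}\le Cc$, so $f_0+u\in N$ for small $c$ and large $n$. For the point mass at $f_0+u$,

$$\mathbb E_{f_0}Y^2=\Big(1+\int u^2/f_0\Big)^n\le\exp(Cc^2nw^{2s+1})\le e^t.$$

The last term of (2) is nonnegative and the middle one is $O(w^{s+1})$. So we may take $\lambda=c|\rho_0(0)|w^s$.

*Interior prior.* This is the construction used by Bickel and Ritov (1988) and Birgé and Massart (1995). Take a nonzero smooth $\varphi$ with compact support in $(0,1)$, orthogonal to all polynomials of degree less than $r$. Put $M=\lceil(n/\sqrt t)^{2/(4r+1)}\rceil$, $h=1/M$ and

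$$u_j(x)=ch^r\varphi(Mx-j+1),\qquad u=\sum_{j=1}^M\omega_ju_j,$$

where the $\omega_j$ are independent symmetric signs. Again $\|u\|_{r,q}\le Cc$, so $f_0+u\in N$. With $m_j=\int u_j^2/f_0\le Cc^2h^{2r+1}$ and an independent copy $\omega'$ of $\omega$,

$$\mathbb E_{f_0}Y^2=\mathbb E\Big(1+\sum_j\omega_j\omega_j'm_j\Big)^n\le\prod_j\cosh(nm_j)\le\exp(Cc^4n^2h^{4r+1})\le e^t.$$

In (2) the first term vanishes, the second is $O(h^{2r})$, and the third is at least a constant multiple of $h^{2r-2}$. So we may take $\lambda\asymp(\sqrt t/n)^{4(r-1)/(4r+1)}$. This construction does not use the assumption on $f_0'(0)$ and $f_0'(1)$.

The better of the two priors has $\lambda\gtrsim\psi_n(t)$. With $t=1$, (16) proves the first claim of Theorem 3. With $t=c'\ell$ and $0<c'<\min\{1,2(\gamma'-\gamma)\}$, the last term of (16) is $o(n^{-\gamma})$. This proves the second claim.

The lower bound in Theorem 1(a) follows by taking $f_0\propto e^{\theta x}$ with a small $\theta\ne0$.

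For Theorem 1(b) we take $t=1$ and treat the three terms separately.

- The interior prior at $f_0=1$ is supported by $\mathcal F_0$ and gives $n^{-4(r-1)/(4r+1)}$.
- Use the endpoint prior at $f_0\propto e^{c''\beta x}$, with a small $c''\le 1/3$ independent of $\beta$. The perturbed density has $|\rho(0)|+|\rho(1)|\le3c''\beta\le\beta$, because $\varphi'(0)=0$. The middle term of (2) vanishes, because $\rho_0$ is constant. This gives $\beta n^{-s/(2s+1)}$, uniformly in $\beta$.
- For small $\theta>0$ the density $1+\theta\cos2\pi x$ belongs to $\mathcal F_0$ and has Fisher information $4\pi^2(1-\sqrt{1-\theta^2})$. Applying (16) to the parameters $\theta$ and $\theta+n^{-1/2}$ gives $n^{-1/2}$. □

*Proof of Theorem 4* Take $t=\ell$. As in (15), $\varepsilon\lesssim h^{r-1/2}$, so $\zeta^2\lesssim h^{2r-2}$. By the assumption on the exponents and the choice of $w$, the quantities $w^s$, $\sqrt{\ell/n}$ and $\sqrt\ell\,h^{2r-2}$ are all $o((nw)^{-1/2})$. Lemma 1(b) gives $P\rho(a)\to\rho(a)$. Hence (13) becomes

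$$\sqrt{nw}\,(\hat I(h,w)-I_f)=2\sqrt{nw}\,\{\rho(1)Z_1-\rho(0)Z_0\}+o_P(1).$$

The leading term is a sum of independent centred variables, each of size $O((nw)^{-1/2})=o(1)$. The kernels $\phi_0$ and $\phi_M$ have disjoint supports and bounded means, and $w\int\phi_0^2f\to(p+1)^2f(0)$, with the analogous limit at 1. Lindeberg's theorem gives the stated limit. The variance estimator is consistent by (14), since $h^{-1/2}\zeta\lesssim h^{r-3/2}\to0$. □

*Proof of Lemma 1* Let $\Pi_k$ denote the polynomials of degree at most $k$. We use a standard approximation bound. If $k\ge\lceil\sigma\rceil-1$, then for any disjoint subintervals $J$ of $[0,1]$ with common length $y$,

$$\Big(\sum_J\operatorname{dist}_{L^q(J)}(u,\Pi_k)^q\Big)^{1/q}\lesssim y^\sigma\|u\|_{\sigma,q}, \tag{17}$$

with a maximum when $q=\infty$. It follows by comparing the highest derivative in the norm with its mean on $J$ and applying Poincaré's inequality repeatedly. Note also that $\|u\|_{\sigma,2}\le\|u\|_{\sigma,q}$.

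(a) On each cell $P$ reproduces $\Pi_p$ and is bounded in the sup-norm by $C_p$. Hence

$$\|f-Pf\|_{L^\infty(J_j)}\lesssim h^{1/2}\operatorname{dist}_{L^2(J_j)}(f',\Pi_{p-1}).$$

Likewise, $|e_0|\lesssim w^{1-1/q}\operatorname{dist}_{L^q[0,w]}(f',\Pi_{p-1})$, and symmetrically for $e_M$. Now apply (17) with $\sigma=r-1$.

(b) The first bound is (17). For $\pi\in\Pi_p$,

$$|[Pu]_j|=|[P(u-\pi)]_j|\lesssim h^{-1/2}\|u-\pi\|_{L^2(J_j\cup J_{j+1})}.$$

Applying (17) to even and odd $j$ separately gives the second bound. If $u_0$ is the piecewise constant projection of $u$, then

$$\|(Pu)'\|_2\lesssim h^{-1}\|P(u-u_0)\|_2\lesssim h^{\min(r-1,1)-1},$$

which is the third.

Next, consider nested intervals of lengths $y$ and at most $2y$. By (17) and the inverse inequality, the projections of $u$ onto $\Pi_p$ on these intervals differ by $O(y^{r-3/2})$, uniformly on the smaller one. Summing along a doubling chain from a cell up to $[0,1]$ gives $\|Pu\|_\infty\lesssim\Lambda$. If $r>3/2$, then $u$ is continuous, and summing along a halving chain from a cell down to a point gives the last bound.

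(c) By (8), $\|d-Pf'\|_2^2\lesssim h^{-1}\sum_{j=0}^Me_j^2$. With (a) and (b) this proves the first claim. Further,

$$\int d^2/f-I_f=2\int\rho(d-f')+\int(d-f')^2/f.$$

Using (8) once more,

$$\int\rho(d-f')=-\int(\rho-P\rho)(f'-Pf')-\sum_{0<j<M}[P\rho]_je_j+P\rho(1)e_M-P\rho(0)e_0.$$

The first two terms are $O(h^{2r-2})$ by (a), (b) and the Cauchy–Schwarz inequality. □

*Proof of Lemma 2* The density is bounded, and (7) gives $nh,nw\ge n^{2/5}$. By the definition of $D$,

$$|D(x,y)|\le\frac{C_p}{h^2}\mathbf 1\{|x-y|\le2h\}+\frac{C_p}{hw}\mathbf 1\{x\in J_\partial,\ \min(y,1-y)\le w\}. \tag{18}$$

The sup-norm of a polynomial in $\Pi_p$ on a cell is controlled by its values at $p+1$ equispaced points. Apply Bernstein's inequality at these points, at level $t$ for $\xi$ on $J_\partial$ and at level $5\ell$ otherwise. This gives the first bound in (10), together with

$$\sup_{J_\partial}\xi^2\lesssim\frac t{nh^3}+\frac t{nwh^2},\qquad \sup_{[0,1]\setminus J_\partial}\xi^2\lesssim\frac\ell{nh^3}.$$

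The second bound in (10) is Bernstein's inequality with $\|\chi\|_\infty\lesssim h^{-1/2}\|\chi\|_2$.

With probability $1-O(n^{-3})$, each cell contains $O(nh)$ observations and each boundary window contains $O(nw)$. We have

$$W(x)=\frac n{n-1}\xi(x)^2-\frac1{n(n-1)}\sum_i(D(x,X_i)-d(x))^2,\qquad d(x)^2\le\mathbb ED(x,X)^2.$$

Thus (18) gives

$$|W|\lesssim\xi^2+\frac1{nh^3}+\frac{\mathbf 1_{J_\partial}}{nwh^2},$$

and (11) follows by integration.

For large $n$ we have $g(x)\le2g(y)$ whenever $|x-y|\le\max(4h,w)$. Indeed, $g\ge1/\ell$, and $g$ is Hölder continuous with exponent $1/2$. Thus $\mathbb E\phi_0(X)^2\le C_pg(0)/w$, and similarly at 1. Bernstein's inequality gives the bound on $Z_a$.

For $U$ we use the inequality of Giné, Latała and Zinn (2000); see also Houdré and Reynaud-Bouret (2003). Let $H$ be a bounded symmetric kernel with $\mathbb EH(y,X)=0$ for all $y$. With probability at least $1-C_0e^{-t}$, the U-statistic with kernel $H$ is at most

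$$C_0\Big(\frac{\sqrt t}n\|H\|_{L^2(f\otimes f)}+\frac tn\|H\|_{\rm op}+\frac{t^{3/2}}{n^{3/2}}\sup_y\|H(y,\cdot)\|_{L^2(f)}+\frac{t^2}{n^2}\|H\|_\infty\Big)$$

in absolute value. Here $C_0$ is universal and $\|H\|_{\rm op}$ is the operator norm on $L^2(f)$.

The kernel of $U$ is obtained by centring, in both variables, the function

$$H_0(y,y')=\int_{[0,1]\setminus J_\partial}\frac{D(x,y)D(x,y')}{g(x)}\,dx.$$

Centring increases each of the four norms by a factor of at most 4. By (18),

$$|H_0(y,y')|\le C_ph^{-3}g(y)^{-1}\mathbf 1\{|y-y'|\le4h\}.$$

Since $f\le g$ and $g\ge1/\ell$, the four norms are at most $C_p$ times $h^{-5/2}$, $h^{-2}$, $\ell^{1/2}h^{-5/2}$ and $\ell h^{-3}$, respectively. For the operator norm this follows from Schur's test. Under (7) the first term dominates, which proves (12). □

*Proof of Lemma 3* For large $n$ we have $g=f$. We work on the event of Lemma 2, using (10) for the two functions $\chi$ that appear below. Lemmas 1 and 2 give

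$$\eta:=\|\hat f-f\|_\infty\lesssim h^{1/2}\zeta,\qquad \|d-f'\|_2\lesssim\zeta,$$

$$\int_{J_\partial}(\xi^2+|W|)\lesssim\zeta^2,\qquad \int_0^1(\xi^2+|W|)\lesssim\ell h^{-1/2}\zeta^2.$$

In particular $\tilde f=\hat f$ is bounded away from zero and $\|d\|_2\lesssim1$. It follows that $\|\hat d/\tilde f-\rho\|_{L^2(J_\partial)}\lesssim\zeta$, and the inverse inequality gives (14).

We shall also use the following consequence of (10). If $\chi\in V$ is nonrandom and $\|\chi\|_2\lesssim1+\zeta/h$, then

$$|\nu_n\chi|\lesssim\sqrt{t/n}+\zeta^2+\frac t{nh^2}\lesssim\sqrt{t/n}+\zeta^2. \tag{19}$$

Decompose $\hat I(h,w)=A_1+\dots+A_5$, where

$$A_1=\int\frac{d^2}f,\qquad A_2=2\int\frac{d\xi}f,\qquad A_3=\int\frac Wf,$$

$$A_4=\int d^2\Big(\frac1{\hat f}-\frac1f\Big),\qquad A_5=\int(2d\xi+W)\Big(\frac1{\hat f}-\frac1f\Big).$$

The term $A_1$ is given by Lemma 1(c), and $A_3=U+O(\zeta^2)$.

Since $\xi\in V$, we have $A_2=2\int v\xi$ with $v=P(d/f)$, and $\|v-P\rho\|_2\lesssim\zeta$. Lemma 1(b) gives $\|\chi_{P\rho}\|_2\lesssim1+h^{r-2}$, so $\|\chi_v\|_2\lesssim1+\zeta/h$. Also,

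$$|v(a)-P\rho(a)|\,|Z_a|\lesssim h^{-1/2}\zeta\varepsilon\le\zeta^2.$$

By (9) and (19),

$$A_2=2P\rho(1)Z_1-2P\rho(0)Z_0+O\big(\sqrt{t/n}+\zeta^2\big).$$

Expanding $1/\hat f$ to first order gives

$$A_4=-\nu_nP\big((d/f)^2\big)-\int(d/f)^2(Pf-f)+O(\eta^2).$$

We have $\|d\|_\infty\lesssim\Lambda+h^{-1/2}\zeta\lesssim1+\zeta/h$ and $\|d\|_2\lesssim1$. So (19) applies to the first term. For the second, let $\bar\rho$ be the projection of $\rho$ onto piecewise polynomials of degree $\lfloor p/2\rfloor$. Then $\bar\rho^2\in V$ is orthogonal to $Pf-f$, and $\|\rho-\bar\rho\|_2\lesssim h^{r-1}$ by (17). Therefore the second term is at most

$$\|(d/f)^2-\bar\rho^2\|_1\,\|Pf-f\|_\infty\lesssim\zeta h^{r-1/2}\le\zeta^2$$

in absolute value. Finally,

$$|A_5|\lesssim\eta\Big(\|\xi\|_2+\int|W|\Big)\lesssim\zeta^2\big(\ell^{1/2}h^{1/4}+\ell\zeta\big)\lesssim\zeta^2.$$

Adding the five terms proves (13). □

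*Proof of Lemma 4* Take $t=3\ell$. All $o(\cdot)$ terms below are uniform in $\delta$ and $f$. By (5),

$$\delta\le\frac{\sqrt\ell}{nh^{5/2}}\le2^{5/2}\delta,\qquad z\le\delta,\qquad \frac{z^2}h\le\frac\ell{nh^{9/4}}\lesssim\sqrt\ell\,h^{1/4}\delta.$$

Since $\delta\ge A\psi_n(\ell)$, the first of these inequalities yields

$$h^{2r-2}\le(\sqrt\ell/n)^{4(r-1)/(4r+1)}\le\delta/A.$$

There are two cases for $w$.

- If $w=\ell/(n\delta^2)$, then $z=\delta$ and $w^s\le(\ell/n)^{s/(2s+1)}\le z/A$.
- If $w=h^{5/4}$, then $w^{2s}/h\le h^{1/4}h^{2r-2}\le h^{1/4}\delta$. Moreover, $\delta^2\ge z^2=\ell w/(nh^{5/2})\ge\sqrt\ell\,w\delta$, so $w\le\delta/\sqrt\ell$.

In both cases $\varepsilon^2/h\lesssim\sqrt\ell\,h^{1/4}\delta$. Hence $\zeta^2\le\delta/A+o(\delta)$, and $\zeta\le1/\ell$ for large $n$.

If $r\le3/2$, then $\Lambda\varepsilon=\ell h^{r-1}\varepsilon h^{-1/2}\lesssim\ell^{5/4}h^{1/8}\delta=o(\delta)$. If $r>3/2$, then $\Lambda=1$ and $s>1$, and the two cases above give $w^s\le\delta/A+o(\delta)$. So for every $r$,

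$$\Lambda w^s\le\delta/A+o(\delta),\qquad \Lambda z\le\delta.$$

Put $B=\sum_{a\in\{0,1\}}|P\rho(a)|f(a)^{1/2}$, so that $B\lesssim\Lambda$. Since $\sqrt{t/n}=o(\delta)$, Lemma 3 gives

$$|\hat I(h,w)-I_f|\le C_p(\delta+Bz)+C\delta/A+o(\delta).$$

By (14) and $zh^{-1/2}\le\zeta$,

$$Bz\le2\hat Bz+C\zeta^2,\qquad \hat Bz\le2Bz+C\zeta^2.$$

The second inequality gives $\Delta_\delta\lesssim\delta$. The first shows that, for $A$ and $n$ large enough,

$$|\hat I(h,w)-I_f|\le(2C_p+1)(\delta+\hat Bz).$$

Thus any fixed $\kappa\ge4C_p+2$ suffices, and this bound depends only on $\bar r$. □
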